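\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\gw}{\operatorname{gw}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dWL}{d_{\mathrm{WL}}^{\scriptscriptstyle(k)}}
\newcommand{\dNN}{d_{\mathrm{NN}}^{\scriptscriptstyle(k)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Lipschitz Message Passing Networks: Optimal Generalization\\ at Any Depth and Connection with the WL Distance}
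\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how well one can learn a Message Passing Graph Neural Network that is constrained only by Euclidean Lipschitz bounds on its layers. We consider the networks that \citet{chen23} associate with the Weisfeiler-Lehman (WL) distance, with no bound on depth, width or graph size, and with node labels in a compact set $Z\subseteq\R^d$. For $m\geq 2^d$ examples, both their Rademacher complexity and their minimax error equal $\gw(Z)/\sqrt{\ln m}$ up to absolute constants, where $\gw$ is the Gaussian width. We also find the exact rate at every fixed depth when $Z$ is a cube. We then study the distance that $k$-layer networks induce on graphs. It is given by a semidefinite program, it is within a factor $n^{k/2}$ of the WL distance on $n$ vertices, with optimal exponent, and it admits a regularity lemma with optimal rate for graphs of every density.
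\end{abstract}

\section{Introduction}

The Weisfeiler-Lehman (WL) distance of \citet{chen22} turns the WL isomorphism test into a metric on labeled graphs. \citet{chen23} showed that a $k$-layer Message Passing Graph Neural Network (MP-GNN) is Lipschitz with respect to the WL distance of depth $k$, the constant being the product of the Lipschitz constants of its layers. They proposed to use this to study generalization. A bound obtained in this way would involve neither the number of parameters nor the size of the graphs. Two questions lie behind the proposal, and both appear, in broader form, among the challenges of \citet[II.1 and III.2]{morris24}. How much generalization does a Lipschitz bound buy? And how close is the WL distance to the distance that the networks actually see?

In this work, we answer both questions. Let $\NN$ be the class of all MP-GNNs of \citet{chen23} with $1$-Lipschitz layers, of all depths and widths, acting on all weighted graphs with labels in $Z\subseteq\R^d$. Our main result (Theorem~\ref{thm:main}) is that, for $m\geq 2^d$ examples, the Rademacher complexity of $\NN$ and the error of the best learning algorithm for $\NN$ are both
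\[
\Theta\!\left(\frac{\gw(Z)}{\sqrt{\ln m}}\right),
\]
with absolute constants. So a single number, the Gaussian width of the label space, measures the capacity of Lipschitz message passing. Even the learnability of $\NN$ cannot be obtained by covering the space of graphs, since that space is not totally bounded in any metric for which $\NN$ is uniformly Lipschitz (Remark~\ref{rmk:cover}). We further determine the rate at each fixed depth (Theorem~\ref{thm:fixed}), and extend the upper bound to sum aggregation and skip connections (Theorem~\ref{thm:general}).

Finally, we consider the largest difference that a $k$-layer network can produce between two graphs. We characterize this distance by a semidefinite program (Theorem~\ref{thm:sdp}), and prove a converse, with optimal exponent, to the Lipschitz theorem of \citet{chen23} (Theorem~\ref{thm:converse}). We also show that every graph, sparse or dense, is within $\eps$ of a quotient with $\exp(O(k^2\gw(Z)^2/\eps^2))$ vertices (Theorem~\ref{thm:reg}).

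\medskip\noindent{\bf Related work.~}
Norm-based bounds for MP-GNNs, such as those of \citet{garg20} and \citet{liao21}, have rate $m^{-1/2}$ but grow with width and depth. The work closest to ours instead covers a space of graphs on which the networks are Lipschitz. For dense graphs, \citet{levie23} uses the cut distance and obtains a sample size doubly exponential in $\eps^{-2}$. Building on \citet{boker23}, \citet{rauchwerger25} use a variant of the WL distance, and \citet{amran26} extend this to sparse graphs. In these two papers the depth is fixed and the covering number is finite by compactness, which gives no rate. See also \citet{chuang22} and \citet{vasileiou25}, and, for a single aggregation step, the upper and lower bounds of \citet{kozdoba26}. On the metric side, \citet{boker23} prove a topological equivalence between WL-type distances and network outputs, \citet{davidson25} study lower H\"older bounds, and \citet{sverdlov24} build a sorting-based network that is bi-Lipschitz on graphs of bounded size.

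Several of our tools have precedents. \citet{barron19} alternate contractions and convex hulls in Gaussian comparison inequalities. They do so for classes of scalar functions on a sample, while we do so in the feature space of one network. \citet{magen23} found a size-free sample complexity, exponential in $\eps^{-2}$, for Lipschitz functions of Frobenius-bounded linear maps. The entropy of convex hulls was studied by \citet{ball90}, \citet{carl97} and \citet{ckp99}. Rounding a body by averaging its rotations is due to \citet{blm88}. Gram matrices and Kirszbraun's theorem give exact semidefinite programs in \citet{ryu20}. Our regularity lemma is modeled on that of \citet{frieze99}.

\section{Preliminaries}\label{sec:pre}

Unless stated otherwise, norms are Euclidean, and $c,C$ denote positive absolute constants that may change from line to line. We fix $q\in(0,1)$ and a compact set $Z\subseteq\R^d$ of diameter $\Delta>0$.

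\subsection{Labeled graphs and the WL distance}
A \emph{$Z$-labeled graph} $G$ consists of a finite set $V$, symmetric weights $w_{uv}\geq0$ and labels $\ell:V\to Z$. We let $\G(Z)$ denote the collection of all such graphs. Loops are allowed, and an isolated vertex is given a loop of weight $1$, so that $\deg(u):=\sum_vw_{uv}>0$. As in \citet{chen23}, we attach to $G$ the lazy random walk and its stationary distribution:
\[
P_G(u,v):=\frac{w_{uv}}{\deg(u)},\qquad M_G:=qI+(1-q)P_G,\qquad \mu_G(v):=\frac{\deg(v)}{\sum_u\deg(u)}.
\]
Given $G,H\in\G(Z)$, let $M$ be the lazy walk on their disjoint union. Write $W_\rho$ for the $\ell_1$-Wasserstein distance with ground pseudometric $\rho$. The WL distance of depth $k$ is computed by the recursion
\[
\rho_0(u,v):=\|\ell(u)-\ell(v)\|,\qquad \rho_i(u,v):=W_{\rho_{i-1}}\big(M(u,\cdot),M(v,\cdot)\big),\qquad \dWL(G,H):=W_{\rho_k}(\mu_G,\mu_H).
\]

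\subsection{Lipschitz MP-GNNs}
\begin{definition}[Networks]
A \emph{$k$-layer network} consists of $1$-Lipschitz maps $\varphi_1,\dots,\varphi_{k+1},\psi$ between Euclidean spaces of arbitrary finite dimensions. On a graph $G$ it starts from $f_0:=\ell$ and computes
\begin{align*}
\text{Message Passing:}&\quad f_i(v):=\sum_uM_G(v,u)\,\varphi_i(f_{i-1}(u)),\qquad i=1,\dots,k,\\
\text{Readout:}&\quad h(G):=\psi\Big(\sum_v\mu_G(v)\,\varphi_{k+1}(f_k(v))\Big).
\end{align*}
The output may be a vector. We let $\NN_k$ denote the set of real-valued functions $h$ on $\G(Z)$ obtained in this way, and we let $\NN:=\bigcup_k\NN_k$.
\end{definition}

This is the architecture of \citet[Section 4.2]{chen23}. Allowing Lipschitz constants with product $L$ only replaces $\NN_k$ by $L\cdot\NN_k$, as one sees by rescaling each layer. Since $\mu_GM_G=\mu_G$, appending $\varphi_{k+2}=\mathrm{id}$ does not change the output. Hence $\NN_k\subseteq\NN_{k+1}$.

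We often define a $1$-Lipschitz map on a subset only, and extend it by Kirszbraun's theorem. A $1$-Lipschitz map on a finite set even has a piecewise affine $1$-Lipschitz extension \citep{brehm81}, and piecewise affine maps are computed by ReLU MLPs \citep{arora18}. Our constructions involve finitely many graphs at a time, so all results remain true if the maps are required to be ReLU MLPs.

\subsection{Gaussian width}
For a bounded nonempty $K\subseteq\R^D$ and a standard Gaussian vector $g$, let $\gw(K):=\E\sup_{x\in K}\langle g,x\rangle$. We use the following standard facts; see \citet[Chapters 5 and 7]{vershynin18}.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item $\gw$ is monotone and homogeneous, is invariant under isometries and under taking convex hulls, and is additive over Minkowski sums and Cartesian products. One has $\diam K\leq\sqrt{2\pi}\gw(K)$, and a ball of radius $R$ in $\R^D$ has Gaussian width at most $R\sqrt D$.
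\item (Sudakov--Fernique) If $\varphi$ is $1$-Lipschitz, then $\gw(\varphi(K))\leq\gw(K)$.
\item (Sudakov) $K$ can be partitioned into at most $\exp(C\gw(K)^2/\eps^2)$ sets of diameter at most $\eps$.
\item (Concentration) If $A_1,\dots,A_N$ lie in a common ball of radius $R$, then $\gw(\bigcup_sA_s)\leq\max_s\gw(A_s)+R\sqrt{2\ln N}$.
\end{enumerate}
We let $a_m$ denote the expected maximum of $m$ independent standard Gaussians. Then $a_m\sim\sqrt{2\ln m}$, and $a_m\geq c\sqrt{\ln m}$.

\section{Generalization of Lipschitz MP-GNNs}\label{sec:gen}

\subsection{Two properties of networks}
Everything in this section rests on two observations. The first is that one network, however deep or wide, has a small range. Given a network, let $K_0:=Z$ and $K_i:=\conv\varphi_i(K_{i-1})$.

\begin{lemma}\label{lm:width}
On every graph, $f_i$ takes values in $K_i$ and the output lies in $\psi(K_{k+1})$. Each of these sets has diameter at most $\Delta$ and Gaussian width at most $\gw(Z)$.
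\end{lemma}
\begin{proof}
The rows of $M_G$ and the vector $\mu_G$ are probability vectors. Now apply (G1) and (G2).
\end{proof}

The second is that any number of networks can be merged into one.

\begin{lemma}[Direct sums]\label{lm:sum}
Let $h^1,\dots,h^r$ be $k$-layer networks with features $f_i^s$, and let $p_1,\dots,p_r>0$ sum to $1$. There is a $k$-layer network with features $f_i=(\sqrt{p_s}f_i^s)_s$ for $i\geq1$ and output $(\sqrt{p_s}h^s)_s$. In particular, $\NN_k$ and $\NN$ are convex.
\end{lemma}
\begin{proof}
Let $\varphi_1(z):=(\sqrt{p_s}\varphi_1^s(z))_s$. For $i\geq2$ let $\varphi_i((x_s)_s):=(\sqrt{p_s}\varphi_i^s(x_s/\sqrt{p_s}))_s$, and define $\psi$ in the same way. These maps are $1$-Lipschitz, and aggregation is linear. For convexity, compose the output with the $1$-Lipschitz map $x\mapsto\sum_s\sqrt{p_s}x_s$.
\end{proof}

\subsection{Networks of unbounded depth}
Let $\mathcal F$ be $\NN$ or $\NN_k$. Its worst-case \emph{Rademacher complexity} is
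\[
\Rad_m(\mathcal F):=\sup_{G_1,\dots,G_m\in\G(Z)}\ \E_\sigma\sup_{h\in\mathcal F,\ |h|\leq\Delta}\ \frac1m\sum_{j=1}^m\sigma_jh(G_j),
\]
where $\sigma$ is uniform in $\{\pm1\}^m$. By Lemma~\ref{lm:width}, the condition $|h|\leq\Delta$ only limits an additive constant. Recall that for any $1$-Lipschitz loss with values in $[0,1]$ and any data distribution, with probability $1-\delta$ the risk of every such $h$ exceeds its empirical risk by at most $2\Rad_m(\mathcal F)+\sqrt{\ln(1/\delta)/2m}$ \citep{mohri18}. The \emph{minimax error} is
\[
\Err_m(\mathcal F):=\inf_{\hat h}\ \sup_{\mathbb P,\ h\in\mathcal F}\ \E\,|\hat h(G)-h(G)|.
\]
Here $G,G_1,\dots,G_m$ are independent with law $\mathbb P$ on $\G(Z)$,\footnote{We take $\mathbb P$ to be countably supported, only to avoid questions of measurability.} and $\hat h$ is an arbitrary predictor built from the examples $(G_j,h(G_j))$. The next lemma is proved in Appendix~\ref{app:minimax}.

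\begin{lemma}\label{lm:minimax}
One has $\Err_m(\mathcal F)\leq4\Rad_m(\mathcal F)$. If a $k$-layer network maps $2m$ graphs to points at pairwise distance at least $\delta$, then $\Err_m(\NN)\geq\Err_m(\NN_k)\geq\delta/4$.
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every $m\geq2$,
\begin{equation}\label{eq:upper}
\Rad_m(\NN)\leq\frac{\gw(Z)}{a_m}+\frac{\Delta}{\sqrt m}.
\end{equation}
Moreover, there are absolute constants $c,C>0$ such that for every $q$, every compact $Z\subseteq\R^d$ and every $m\geq2^d$,
\[
c\,\frac{\gw(Z)}{\sqrt{\ln m}}\ \leq\ \Err_m(\NN)\ \leq\ 4\,\Rad_m(\NN)\ \leq\ C\,\frac{\gw(Z)}{\sqrt{\ln m}}.
\]
\end{theorem}

For instance, the rate is $\sqrt{d/\ln m}$ for labels in the unit ball, and $\sqrt{\ln d/\ln m}$ for one-hot labels.

\begin{proof}[Proof of the upper bounds]
Fix $G_1,\dots,G_m$, and for each $\sigma\in\{\pm1\}^m$ fix any $h_\sigma\in\NN$ with $|h_\sigma|\leq\Delta$. We may assume that these networks have the same depth. In $\R^{2^m}$, let
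\[
x_j:=\big(2^{-m/2}h_\sigma(G_j)\big)_\sigma,\qquad e_j:=\big(2^{-m/2}\sigma_j\big)_\sigma .
\]
The $e_j$ are orthonormal, $\|x_j\|\leq\Delta$, and the quantity to be bounded is
\begin{equation}\label{eq:S}
S:=\E_\sigma\frac1m\sum_j\sigma_jh_\sigma(G_j)=\frac1m\sum_j\langle e_j,x_j\rangle .
\end{equation}
By Lemma~\ref{lm:sum}, the $x_j$ are outputs of a single network. Hence $\gw(\{x_1,\dots,x_m\})\leq\gw(Z)$ by Lemma~\ref{lm:width}.

Let $\bar e$ and $\bar x$ be the averages of the $e_j$ and of the $x_j$. Let $g$ be a standard Gaussian vector, and let $J$ be the index that maximizes $\langle g,e_j\rangle$. Then $J$ is uniform, and it depends only on the projection of $g$ to the span of the vectors $e_i-\bar e$. So $\E[g\mid J=j]$ lies in this span. It is invariant under permutations of the $e_i$ with $i\neq j$, and its inner product with $e_j$ is $a_m$. Therefore $\E[g\mid J=j]=\frac{ma_m}{m-1}(e_j-\bar e)$, and
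\[
\gw(Z)\geq\E\langle g,x_J\rangle=\frac{ma_m}{m-1}\big(S-\langle\bar e,\bar x\rangle\big).
\]
As $\|\bar e\|=m^{-1/2}$, this proves \eqref{eq:upper}. The other upper bounds follow from (G1) and Lemma~\ref{lm:minimax}.
\end{proof}

For the lower bound, we show that Lemma~\ref{lm:width} loses only a constant factor: a deep network can spread the Gaussian width of $Z$ over as many separated points as (G3) permits.

\begin{definition}[Reachability]
For finite subsets $A,B$ of Euclidean spaces, we write $A\to B$ if $B$ is obtained from $A$ by finitely many moves of three kinds: passing to a subset, passing to a $1$-Lipschitz image, and passing from a set $X$ to its set of midpoints $\frac12(X+X)$.
\end{definition}

\begin{proposition}\label{prop:reach}
Let $A\subseteq\R^d$ be finite with $|A|\geq2$, and let $D\geq d$ be an integer. Then $A\to B$ for a set $B$ of at least $e^{cD}$ points at pairwise distance at least $c\gw(A)/\sqrt D$.
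\end{proposition}

\begin{proposition}\label{prop:simulate}
Let $A\subseteq Z$ be finite, let $A\to B$, and let $\delta>0$. There are a network $h$ and graphs $G_b\in\G(Z)$ with $\|h(G_b)-b\|\leq\delta$ for all $b\in B$. The graphs $G_b$ differ only in their labels.
\end{proposition}

See Appendices~\ref{app:reach} and~\ref{app:simulate} for the proofs. The number of moves in Proposition~\ref{prop:reach} grows with $D$, so the difficulty is to avoid losing a constant factor at each move.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Choose a finite $A\subseteq Z$ with $\gw(A)\geq\gw(Z)/2$. Let $D$ be the least integer with $D\geq d$ and $e^{cD}\geq2m$. Since $m\geq2^d$, we have $D\leq C\ln m$. By the two propositions, some network maps $2m$ graphs to points at pairwise distance at least $c\gw(Z)/\sqrt{\ln m}$. Now apply Lemma~\ref{lm:minimax}.
\end{proof}

\begin{remark}[Covering arguments]\label{rmk:cover}
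Take two vertices with labels $z,z'$ at distance $\Delta$, a loop of weight $1$ at each, and an edge of weight $\eta$ between them. The network with $\varphi_{k+1}(x)=\|x-\frac{z+z'}2\|$ and all other maps equal to the identity outputs $\frac\Delta2\big|1-\frac{2(1-q)\eta}{1+\eta}\big|^k$. A rapidly decreasing sequence of values of $\eta$ thus gives infinitely many graphs, any two of which are separated by $\Delta/4$ by some $h\in\NN$. So no totally bounded metric on $\G(Z)$ makes $\NN$ uniformly Lipschitz.
\end{remark}

\subsection{Networks of fixed depth}
The lower bound above uses very deep networks and very unequal edge weights. It turns out that one layer on unweighted graphs is already almost as hard to learn. Let $\ln_j$ denote the $j$-fold iterated logarithm, and let
\[
r_j(m):=(\ln m)^{-1/2}\,(\ln_jm)^{-1/d},\qquad j\geq1.
\]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ refer to sufficiently large arguments and hide constants that depend only on $k$, $d$ and $q$.

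\begin{theorem}\label{thm:fixed}
Let $Z=[0,1]^d$ and $k\geq0$. Then $\Err_m(\NN_k)\asymp\Rad_m(\NN_k)\asymp r_{k+1}(m)$. The lower bounds hold already for simple unweighted graphs.
\end{theorem}

In particular, for every $k\geq1$ the number of examples needed for error $\eps$ is $\exp(\eps^{-2+o(1)})$. See Appendix~\ref{app:fixed} for the proof.

\subsection{Other aggregation rules}
The upper bound does not need the walk to be reversible or the aggregation to be an average. Consider the architecture of \citet{rauchwerger25} and \citet{amran26}. An input consists of labels $\ell:V\to Z$ and a nonnegative $V\times V$ matrix $A$ with row sums at most $r$. This includes mean and normalized sum aggregation, and sum aggregation on graphs of degree at most $r$. The network computes
\[
f_0:=\varphi_0\circ\ell,\qquad f_i(v):=\varphi_i\big(f_{i-1}(v),(Af_{i-1})(v)\big),\qquad h:=\psi\Big(\frac1{|V|}\sum_vf_k(v)\Big)\in\R.
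\]

\begin{theorem}\label{thm:general}
Consider all such networks of depth $k$, of any widths, whose maps are $L$-Lipschitz and have norm at most $b$ at the origin. Let $\beta_0:=L\gw(Z\cup\{0\})+b$ and $\beta_i:=L(1+r)\beta_{i-1}+b$. On any $m\geq2$ inputs, the Rademacher complexity of this class is at most $(L\beta_k+b)\big(1/a_m+\sqrt{2\pi/m}\big)$.
\end{theorem}

Thus a sample size singly exponential in $\eps^{-2}$ suffices, for sparse and dense graphs alike. See Appendix~\ref{app:general} for the proof.

\section{Implications to Distances between Graphs}\label{sec:dist}

In this section, we study the distance seen by $k$-layer networks:
\[
\dNN(G,H):=\sup_{h\in\NN_k}|h(G)-h(H)|.
\]
It is the smallest pseudometric for which every $h\in\NN_k$ is $1$-Lipschitz. The Lipschitz theorem of \citet{chen23} says that $\dNN\leq\dWL$. All proofs for this section are in Appendix~\ref{app:dist}.

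\subsection{A semidefinite characterization}
Given graphs $G_1,\dots,G_m$, let $V$ and $M$ be the vertex set and the lazy walk of their disjoint union. Let $\mu$ be the $m\times|V|$ matrix with rows $\mu_{G_j}$. For a symmetric matrix $X$, let $\mathsf D(X)_{uv}:=X_{uu}+X_{vv}-2X_{uv}$.

\begin{theorem}\label{thm:sdp}
A vector $y\in\R^m$ equals $(h(G_j))_j$ for some $h\in\NN_k$ iff there are positive semidefinite $V\times V$ matrices $X_1,\dots,X_{k+1}$ such that, for all $u,v\in V$, $1\leq i\leq k$ and $j,j'\leq m$,
\[
\mathsf D(X_1)_{uv}\leq\|\ell(u)-\ell(v)\|^2,\quad \mathsf D(X_{i+1})_{uv}\leq\mathsf D(MX_iM^\top)_{uv},\quad (y_j-y_{j'})^2\leq\mathsf D(\mu X_{k+1}\mu^\top)_{jj'}.
\]
In particular, minimizing a convex empirical loss over $\NN_k$ is a convex program of polynomial size, and $\dNN$ can be computed to within $\eps$ in time polynomial in $k$, $\ln(1/\eps)$ and the size of the input.
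\end{theorem}

\subsection{A converse to the Lipschitz property}
\begin{theorem}\label{thm:converse}
If $G$ and $H$ together have $n$ vertices, then
\[
\dNN(G,H)\ \leq\ \dWL(G,H)\ \leq\ n^{k/2}\,\dNN(G,H).
\]
The exponent is optimal. For every $k\geq1$ there are arbitrarily large $n$ and simple unweighted graphs $G,H$, with real labels and $n$ vertices together, such that
\[
\dWL(G,H)\ \geq\ \Big(\frac n{16(k+1)}\Big)^{k/2}\dNN(G,H)\ >\ 0.
\]
\end{theorem}

The constant $n^{k/2}$ does not depend on the edge weights, the labels or their dimension. The network that witnesses the inequality may depend on the pair $G,H$.

\subsection{A regularity lemma for graphs of every density}
Assume that $Z$ is convex. Let $G\in\G(Z)$, and let $\kappa(v,a)$ be a stochastic matrix without zero columns, which distributes each vertex $v$ among finitely many classes $a$. The \emph{quotient} of $G$ by $\kappa$ is the graph on the classes with weights and labels
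\[
w_{ab}:=\sum_{u,v}\kappa(u,a)\,w_{uv}\,\kappa(v,b),\qquad \ell(a):=\frac{\sum_v\mu_G(v)\kappa(v,a)\ell(v)}{\sum_v\mu_G(v)\kappa(v,a)}.
\]

\begin{theorem}\label{thm:reg}
Let $Z$ be convex, $k\geq0$ and $\eps>0$. Every $G\in\G(Z)$ has a quotient $H$ with at most $\exp\big(C(k+1)^2\gw(Z)^2/\eps^2\big)$ vertices such that $\dNN(G,H)\leq\eps$. Moreover, if $Z=[0,1]^d$ and $k\geq1$, then
\[
\sup_{G\in\G(Z)}\ \inf_{|V_H|\leq n}\dNN(G,H)\asymp r_k(n),
\]
whether $H$ ranges over quotients of $G$ or over all of $\G(Z)$.
\end{theorem}

Notice that one quotient serves all networks in $\NN_k$ at once. As a consequence, two networks in $\NN_k$ that agree to within $\delta$ on all weighted graphs of the stated size agree to within $\delta+2\eps$ on graphs of every size.

\section{Conclusion and Future Directions}
We have shown that Lipschitz bounds alone make MP-GNNs learnable, with no restriction on depth, width or graph size, and that the rate is governed by the Gaussian width of the label space. The rate is logarithmic, and our lower bounds apply to every algorithm. A polynomial rate therefore has to use something more, such as bounded width, bounds on the weights, or an assumption on the data. We have also determined the optimal exponent in the comparison between the WL distance and the distance seen by the networks.

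Some questions remain. Our proofs use the Euclidean norm and the linearity of aggregation, so they do not cover max aggregation. We have not proved a lower bound matching Theorem~\ref{thm:general}, or determined the rate in Theorem~\ref{thm:main} for $m<2^d$. Finally, we do not know the optimal dependence on $k$ in Theorem~\ref{thm:reg}.

\appendix

\section{Details from Section~\ref{sec:gen}}

\subsection{Proof of Lemma~\ref{lm:minimax}}\label{app:minimax}
Let the learner return any $\hat h\in\mathcal F$ that fits the examples. The class $\mathcal F$ is convex and closed under composition with $1$-Lipschitz real functions, so $u:=|\hat h-h|/2$ belongs to $\mathcal F$. It vanishes on the sample, and hence $|u|\leq\Delta$. By symmetrization,
\[
\E\,u(G)\leq\E\sup_{u'\in\mathcal F,\,|u'|\leq\Delta}\Big(\int u'\,d\mathbb P-\frac1m\sum_ju'(G_j)\Big)\leq2\Rad_m(\mathcal F).
\]

For the second statement, every assignment of values $\pm\delta/2$ to the $2m$ output points is $1$-Lipschitz. So every such labeling of the $2m$ graphs is realized in $\NN_k$. Take $\mathbb P$ uniform on these graphs, and take the labeling uniformly at random. With probability at least $1/2$ the test graph is not in the sample. Its label is then independent of the prediction, and the expected error is at least $\delta/2$. \qed

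\subsection{Proof of Proposition~\ref{prop:reach}}\label{app:reach}
We use three simple rules. Repeated midpoint moves reach any finite set of convex combinations with dyadic coefficients. If $A\to B$, then $\lambda A\to\lambda B$ for $\lambda>0$. If $A\to B$, then $A\times A'\to B\times A'$, because each move can be performed on one factor.

After a translation, we may assume that $A$ contains $0$ and a point $b$ with $\|b\|=\diam A=:\Delta_A$. Let $\theta:=0.9$.

\paragraph{Step 1: $A\to\frac18(A\times A)$.}
Taking convex combinations, we reach $\frac14A\cup(\frac14A+\frac34b)$. These two copies of $\frac14A$ are at distance at least $\Delta_A/2$ from each other. Send $\frac14x$ to $(\frac14x,0)$ and $\frac14y+\frac34b$ to $(0,\frac14y)$. This map is isometric on each copy, and images of points in different copies are at distance at most $\sqrt2\Delta_A/4$. So it is $1$-Lipschitz. The midpoints of its image contain $\frac18(A\times A)$.

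\paragraph{Step 2: $\{0,1\}\to\prod_{t=0}^{T-1}\{0,c_0\theta^t\}$ for every $T$, where $c_0:=80^{-2}$.}
Choose powers of two $\lambda_t\in[\theta^{t/2}/80,\theta^{t/2}/40]$. Since $\sum_{t\geq0}\theta^{t/2}<20$, we have $\sum_t\lambda_t\leq1/2$. Let $e_0,\dots,e_{T-1}$ be orthonormal. The unit speed polygonal path through $0,\lambda_0e_0,0,\lambda_1e_1,0,\dots$ has length at most $1$ and visits these points at dyadic times. Hence $\{0,1\}\to\{0,\lambda_0e_0,\dots,\lambda_{T-1}e_{T-1}\}$. Now form the convex combinations in which $\lambda_te_t$ has coefficient $0$ or $\lambda_t$, and $0$ has the remaining mass. They make up $\prod_t\{0,\lambda_t^2\}$. Since $\lambda_t^2\geq c_0\theta^t$, it remains to shrink each coordinate.

\paragraph{Step 3: averaging with a rotation.}
Let $K\subseteq\R^D$ be a finite subset of the ball of radius $R$ about $0$, and let $U$ be an orthogonal matrix. The map $(x,0)\mapsto x$, $(x,2R)\mapsto Ux$ is $1$-Lipschitz on $K\times\{0,2R\}$. Therefore
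\begin{equation}\label{eq:switch}
K\times\{0,2R\}\ \to\ K':=\tfrac12(K+UK),\qquad\text{and}\qquad\gw(K')=\gw(K).
\end{equation}
We claim that there is an absolute constant $C_1$ with the following property: if $R\geq C_1\gw(K)/\sqrt D$, then $U$ can be chosen so that $K'$ lies in the ball of radius $\theta R$ about $0$.

Let $\Gamma$ be a $D\times D$ matrix with independent standard Gaussian entries. Chevet's inequality \citep[Theorem 8.7.1]{vershynin18} gives $\E\max_{x,y\in K}\langle x,\Gamma y\rangle\leq CR\gw(K)$. In the polar decomposition $\Gamma=US$, rotation invariance shows that $U$ is independent of $S$, and that $\E S=\kappa I$ with $\kappa=\E\operatorname{tr}S/D$. From $\|\Gamma\|_{\mathrm{HS}}^2\leq\|\Gamma\|_{\mathrm{op}}\operatorname{tr}S$ and Cauchy--Schwarz, we get
\[
\E\operatorname{tr}S\geq(\E\|\Gamma\|_{\mathrm{HS}})^2/\E\|\Gamma\|_{\mathrm{op}}\geq cD^2/(2\sqrt D),
\]
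so $\kappa\geq c\sqrt D$. By Jensen's inequality in $S$, we have $\kappa\,\E\max_{x,y}\langle x,Uy\rangle\leq CR\gw(K)$. If $C_1$ is large enough, some $U$ therefore satisfies $\langle x,Uy\rangle\leq R^2/2$ for all $x,y\in K$. Then $\|\frac12(x+Uy)\|^2\leq\frac34R^2\leq\theta^2R^2$, which proves the claim.

\paragraph{Step 4: conclusion.}
Let $A_0:=\frac{c_0}{16}A$, let $\gamma:=\gw(A_0)>0$, and let $R_t:=\frac{c_0}{16}\theta^t\Delta_A$. Let $T\geq0$ be the first index with $R_T<C_1\gamma/\sqrt D$. By Steps 1 and 2,
\[
A\ \to\ \tfrac18A\times\{0,\Delta_A/8\}\ \to\ A_0\times\prod_{t=0}^{T-1}\{0,2R_t\}.
\]
Regard $A_0$ as a subset of $\R^D$. It lies in the ball of radius $R_0$. Apply Step 3 for $t=0,\dots,T-1$, using up the factor $\{0,2R_t\}$ at step $t$. By \eqref{eq:switch}, no Gaussian width is lost. We reach a set $K\subseteq\R^D$ with $\gw(K)=\gamma$ inside the ball of radius $C_1\gamma/\sqrt D$.

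Let $B$ be a maximal subset of $K$ with pairwise distances at least $\eps:=\gamma/(2\sqrt D)$. Then $K$ lies in the $\eps$-neighborhood of $B$. By (G1) and (G4),
\[
\gamma\leq\frac{C_1\gamma}{\sqrt D}\sqrt{2\ln|B|}+\frac\gamma2 .
\]
Hence $\ln|B|\geq D/(8C_1^2)$. \qed

\subsection{Proof of Proposition~\ref{prop:simulate}}\label{app:simulate}
Extend all maps in the sequence of moves to the whole space, compose consecutive maps, and postpone passing to subsets until the end. We obtain $T\geq1$ and $1$-Lipschitz maps $\phi_1,\dots,\phi_{T+1}$ such that $B\subseteq\phi_{T+1}(A_T)$, where $A_0:=A$ and $A_t$ is the set of midpoints of $\phi_t(A_{t-1})$.

Let $V:=\{0,1\}^T$, and let $E_t$ average a function on $V$ over its $t$-th coordinate. Unfolding the definition of $A_T$ gives, for each $b\in B$, a labeling $u_0:V\to A$ with the following property. The functions $u_t:=E_t(\phi_t\circ u_{t-1})$ end in a constant $u_T$ with $\phi_{T+1}(u_T)=b$. Note that $u_t$ does not depend on the first $t$ coordinates.

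Let $\eta\in(0,1)$. We let $G_b$ be the hypercube on $V$ with labels $u_0$, where the edges in direction $t$ have weight $p_t:=\eta^{t-1}/\sum_{s=1}^T\eta^{s-1}$. Its lazy walk $M$ is diagonal in the basis of Walsh characters, and the character indexed by $I\subseteq\{1,\dots,T\}$ has eigenvalue
\[
\lambda_I=1-2(1-q)\sum_{s\in I}p_s\in[2q-1,1].
\]
Let $\tau_t:=\lceil\eta^{1/2-t}\rceil$, let $I\subseteq\{t,\dots,T\}$, and let $\eta\to0$. If $t\in I$, then $|\lambda_I|\leq\max\{|2q-1|,e^{-2(1-q)p_t}\}$ and $\tau_tp_t\to\infty$, so $\lambda_I^{\tau_t}\to0$. If $t\notin I$, then $1-\lambda_I=O(\eta^t)$, so $\lambda_I^{\tau_t}\to1$. Hence $M^{\tau_t}u\to E_tu$ for every function $u$ that does not depend on the first $t-1$ coordinates.

Consider the network with $T$ stages, where stage $t$ consists of one layer with map $\phi_t$ followed by $\tau_t-1$ layers with the identity map. Let $\tilde u_t=M^{\tau_t}(\phi_t\circ\tilde u_{t-1})$ be its features after stage $t$. Since $M$ is stochastic,
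\[
\max_v\|\tilde u_t(v)-u_t(v)\|\leq\max_v\|\tilde u_{t-1}(v)-u_{t-1}(v)\|+\max_v\big\|(M^{\tau_t}-E_t)(\phi_t\circ u_{t-1})(v)\big\|.
\]
By induction, $\tilde u_T\to u_T$ as $\eta\to0$. With readout maps $\phi_{T+1}$ and $\psi=\mathrm{id}$, we get $h(G_b)\to b$ for each of the finitely many $b\in B$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
Throughout this subsection, $Z=[0,1]^d$. We first sharpen Lemma~\ref{lm:width}.

\begin{lemma}\label{lm:entropy}
For $1\leq j\leq k+1$, uniformly over all networks, $K_j$ can be partitioned into at most $N$ sets of diameter $\lesssim r_j(N)$.
\end{lemma}
\begin{proof}
Say that a set is \emph{$(N,\omega)$-small} if it is a union of at most $N$ sets of Gaussian width at most $\omega$. By (G2), this property passes to $1$-Lipschitz images. By (G3), an $(N,\omega)$-small set is a union of at most $N^2$ sets that have Gaussian width at most $\omega$ and diameter at most $C\omega/\sqrt{\ln N}$. Since $r_j(N^2)\asymp r_j(N)$, it suffices to show that $K_j$ is $(N,\omega)$-small with $\omega\lesssim(\ln_jN)^{-1/d}$.

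Let $j=1$. We use the following theorem (\citealp{carl97}; \citealp[Theorem 2.6.9]{vdv96}): if a subset of the unit ball of a Hilbert space has $\eps$-covering numbers at most $C'\eps^{-d}$ for $0<\eps<1$, then its convex hull has $\eps$-covering numbers at most $\exp(C''\eps^{-2d/(d+2)})$, where $C''$ depends only on $C'$ and $d$. It applies to $\varphi_1(Z)$, after translating and rescaling. So $K_1$ is a union of at most $N$ sets of diameter at most $\eps\asymp(\ln N)^{-(d+2)/2d}$. By Dudley's entropy integral \citep[Theorem 8.1.3]{vershynin18}, each of them has Gaussian width
\[
\lesssim\int_0^\eps t^{-d/(d+2)}\,dt\asymp(\ln N)^{-1/d}.
\]

For the inductive step, suppose that $K:=\varphi_{j+1}(K_j)$ is $(N,\omega)$-small. Write $K$ as a union of at most $N^2$ nonempty sets $A_s$ as in the first paragraph, and pick $x_s\in A_s$. Let $X:=\{x_s\}_s$ and $Y:=\bigcup_s(A_s-x_s)$. Then $\conv K\subseteq\conv X+\conv Y$, and $\gw(\conv Y)\leq C\omega$ by (G4). The set $\conv X$ has dimension less than $N^2$ and diameter at most $\Delta$. Within its affine hull it is thus covered by $(3N^2)^{N^2}$ balls of radius $\Delta/N^2$, each of Gaussian width at most $\Delta/N$. Hence $K_{j+1}=\conv K$ is $\big((3N^2)^{N^2},\,C\omega+\Delta/N\big)$-small. Given a large $N'$, take $N:=\lfloor(\ln N')^{1/3}\rfloor$. Then $(3N^2)^{N^2}\leq N'$ and $\ln_jN\asymp\ln_{j+1}N'$, which completes the induction.
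\end{proof}

\paragraph{The upper bound.}
Define $x_j$ and $S$ as in \eqref{eq:S}, now with $h_\sigma\in\NN_k$. The $x_j$ lie in $\psi(K_{k+1})$ for a single $k$-layer network. By Lemma~\ref{lm:entropy}, the indices split into at most $\sqrt m$ groups $I_s$, within each of which the $x_j$ are at distance at most $\eps\lesssim r_{k+1}(m)$. Replacing each $x_j$ by a representative of its group, we get
\[
S\leq\eps+\frac\Delta m\sum_s\Big\|\sum_{j\in I_s}e_j\Big\|=\eps+\frac\Delta m\sum_s\sqrt{|I_s|}\leq\eps+\Delta m^{-1/4}\lesssim r_{k+1}(m).
\]

\paragraph{The lower bound.}
We need a version of the usual packing of sparse vectors that tolerates some extra mass.

\begin{lemma}\label{lm:pack}
Let $0<\alpha\leq1$ and $1\leq s\leq N$. For each $s$-subset $I$ of $\{1,\dots,N\}$, let $y_I\in\R^N$ satisfy $\|y_I\|_1\leq1$ and $y_I\geq\frac\alpha s\mathbf 1_I$ coordinatewise. Then there are at least $(\alpha N/8s)^{s/2}$ subsets whose vectors are at pairwise distance at least $\alpha/(3\sqrt s)$.
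\end{lemma}
\begin{proof}
The set $L_I:=\{a:y_I(a)\geq\alpha/2s\}$ contains $I$ and has at most $2s/\alpha$ elements. If $|I'\cap L_I|<s/2$, then $\|y_I-y_{I'}\|\geq\frac\alpha{2s}\sqrt{s/2}\geq\alpha/(3\sqrt s)$. The fraction of subsets $I'$ with $|I'\cap L_I|\geq s/2$ is at most $2^s(|L_I|/N)^{s/2}\leq(8s/\alpha N)^{s/2}$. Choose subsets greedily, discarding these $I'$ after each choice of $I$.
\end{proof}

Given points $x_1,\dots,x_N$ at pairwise distance at least $\delta$, their \emph{bump map} is
\[
\varphi(x):=\big(\max\{0,\delta/2-\|x-x_a\|\}\big)_{a=1}^N.
\]
At most one coordinate of $\varphi(x)$ is nonzero, $\|\varphi(x)\|_1\leq\delta/2$, and $\varphi(x_a)=\frac\delta2e_a$. The map is $1$-Lipschitz: if $\varphi(x)$ and $\varphi(y)$ are nonzero in different coordinates $a$ and $b$, then $\|\varphi(x)-\varphi(y)\|\leq\delta-\|x-x_a\|-\|y-x_b\|\leq\|x-y\|$, and the other cases are clear.

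Let $k\geq1$. We use rooted trees with all leaves at depth $k$, in which the number of children depends only on the level. The edges between two consecutive levels have equal weights summing to $1$, and all labels except those of the leaves are $0$. The root has stationary mass $1/2k$. From an inner vertex other than the root, the walk steps down with probability $p:=(1-q)/2$.

Let $c_0:=0$ and $c_j:=\varphi_j(c_{j-1})$. A vertex at distance more than $j$ from all leaves has $f_j=c_j$. Hence a vertex $v$ at height $j\geq1$ has
\begin{equation}\label{eq:tree}
f_j(v)=(1-p)\,c_j+p\cdot\operatorname*{mean}_{u\text{ child of }v}\varphi_j(f_{j-1}(u)),
\end{equation}
with $2p$ in place of $p$ at the root. So $f_j(v)$ depends only on the labeled subtree below $v$. We call it the \emph{value} of that subtree.

An \emph{object of stage $j\leq k$} is such a subtree of height $j$. An object of stage $k+1$ is a disjoint union of trees of height $k$, and its value is the output of the network with $\psi=\mathrm{id}$. (If $k=0$, the trees are isolated vertices.) Suppose that we have chosen $\varphi_1,\dots,\varphi_j$ and $N$ objects of stage $j\leq k$, all of the same shape, whose values are $\delta$-separated. Let $\varphi_{j+1}$ be the bump map of these values. For each $s$-subset $I$ of the objects, form an object of stage $j+1$ by attaching them to a new parent if $j<k$, or by taking their disjoint union if $j=k$.

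Let $\alpha:=1/\max\{1,2k\}$. Up to a common translation, the new value is $\frac\delta2y_I$ times a common factor that is at least $p$, where $y_I$ is as in Lemma~\ref{lm:pack}. For $j<k$ this follows from \eqref{eq:tree}. For $j=k$ it holds because each root has mass $\alpha/s$ and the other vertices contribute nonnegative vectors. We thus obtain $(\alpha N/8s)^{s/2}$ objects of stage $j+1$ with separation $\gtrsim\delta/\sqrt s$.

We claim that for $1\leq j\leq k+1$ and all large $n$,
\begin{equation}\label{eq:objects}
\text{there are $n$ objects of stage $j$ with separation}\gtrsim r_j(n).
\end{equation}
At stage $0$, a grid gives $N$ labels with separation $N^{-1/d}$. Taking $s:=\lceil2\ln n\rceil$ and $N:=\lceil8es/\alpha\rceil$ proves the case $j=1$. To pass from $j$ to $j+1$, take $N:=\lceil(\ln n)^2\rceil$ and $s:=\lceil2\ln n/\ln\ln n\rceil$. For large $n$ we have $\alpha N/8s\geq\ln n$, so we get at least $n$ objects. Their separation is
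\[
\gtrsim\frac{r_j(N)}{\sqrt s}\asymp\frac{(\ln_{j+1}n)^{-1/d}}{\sqrt{\ln\ln n}}\sqrt{\frac{\ln\ln n}{\ln n}}=r_{j+1}(n).
\]
This proves \eqref{eq:objects}. The case $j=k+1$ and $n=2m$, together with Lemma~\ref{lm:minimax}, gives $\Err_m(\NN_k)\gtrsim r_{k+1}(m)$.

It remains to remove the weights when $k\geq1$. Scale them to be integers, all at most $Q$. Replace each vertex by $Q$ copies with the same label, and each edge of weight $w$ by a $w$-regular simple bipartite graph between the copies of its ends. Each copy has the same features as the original vertex, and the output is unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}
The direct sum of Lemma~\ref{lm:sum} applies to this architecture, with $\varphi_0$ as the first map. It preserves the Lipschitz bound $L$. It also preserves the bound $b$, since $\|\varphi(0)\|^2=\sum_sp_s\|\varphi^s(0)\|^2$.

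If $x_0\in K$, then $\gw(K\cup\{0\})\leq\gw(K)+\|x_0\|$, because
\[
\max\Big\{0,\sup_{x\in K}\langle g,x\rangle\Big\}\leq\sup_{x\in K}\langle g,x-x_0\rangle+|\langle g,x_0\rangle|.
\]
With (G2), this gives $\gw(\varphi(Y)\cup\{0\})\leq L\gw(Y)+b$ for every admissible map $\varphi$ and every bounded $Y$ containing $0$.

Fix a network with vector output, and let $Y_i$ consist of $0$ and all values of $f_i$ on the $m$ inputs. The argument of $\varphi_i$ lies in $Y_{i-1}\times r\conv Y_{i-1}$. This set contains $0$ and has Gaussian width $(1+r)\gw(Y_{i-1})$. By induction, $\gw(Y_i)\leq\beta_i$. So the outputs together with $0$ have Gaussian width at most $\beta:=L\beta_k+b$, and by (G1) they have norm at most $\sqrt{2\pi}\beta$. The proof of \eqref{eq:upper} now applies, with $\beta$ in place of $\gw(Z)$ and $\sqrt{2\pi}\beta$ in place of $\Delta$. \qed

\section{Details from Section~\ref{sec:dist}}\label{app:dist}

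\subsection{Proof of Theorem~\ref{thm:sdp}}
Given a network, let $X_i$ be the Gram matrix of the vectors $\varphi_i(f_{i-1}(v))$, $v\in V$. Then $MX_iM^\top$ is the Gram matrix of $f_i$, and $\mu X_{k+1}\mu^\top$ is that of the arguments of $\psi$. The inequalities say that the maps are $1$-Lipschitz on these points. Conversely, given $X_1,\dots,X_{k+1}$ and $y$, factor each $X_i$ as a Gram matrix. By induction on $i$, the inequalities show that sending $f_{i-1}(v)$ to the $v$-th vector of $X_i$ is well defined and $1$-Lipschitz. We extend this map to $\varphi_i$, and obtain $\psi$ from $y$ in the same way.

For the running time, we maximize $y_1-y_2$ with $m=2$. By centering, we may restrict all variables to a ball of radius polynomial in $k$, $|V|$ and $1+\Delta$. Adding $\tau\in(0,1)$ to the right side of every inequality makes the feasible set contain a ball of radius $c\tau/|V|$ about the point $X_i=\frac\tau4I$, $y=0$. So the ellipsoid method solves the relaxed program in time polynomial in $k$, the input size and $\ln(1/\tau)$.

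The relaxation changes the optimum very little. Suppose that $\|x'_u-x'_v\|^2\leq\|x_u-x_v\|^2+\tau$ for all $u,v$. Then $(x_u,\sqrt{\tau/2}\,e_u)\mapsto x'_u$ is $1$-Lipschitz. Extending it and setting the second argument to $0$ gives a $1$-Lipschitz $\varphi$ with $\|\varphi(x_u)-x'_u\|\leq\sqrt\tau$. These errors add over the $k+2$ maps. Hence every relaxed solution $y$ is coordinatewise within $(k+2)\sqrt\tau$ of the outputs of a network. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}
The first inequality is due to \citet{chen23}. For the second, we construct maps such that
\[
\|f_i(u)-f_i(v)\|\geq n^{-i/2}\rho_i(u,v)
\]
for all $u,v$ in the disjoint union $V$ of the two graphs. This is clear for $i=0$. Given $f_i$, consider the signed measures of total mass zero on $f_i(V)$, with the Kantorovich norm $\|\xi\|_{\mathrm K}:=\sup\{\int\phi\,d\xi:\phi\text{ is $1$-Lipschitz}\}$. This space has dimension less than $n$. By John's theorem, there is a linear map $J$ into a Euclidean space with $n^{-1/2}\|\xi\|_{\mathrm K}\leq\|J\xi\|\leq\|\xi\|_{\mathrm K}$. Fix $y_0\in f_i(V)$ and let $\varphi_{i+1}(y):=J(\delta_y-\delta_{y_0})$, which is $1$-Lipschitz on $f_i(V)$. Then
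\[
f_{i+1}(u)-f_{i+1}(v)=J\big((f_i)_\#M(u,\cdot)-(f_i)_\#M(v,\cdot)\big).
\]
By Kantorovich duality and the induction hypothesis, this has norm at least $n^{-(i+1)/2}\rho_{i+1}(u,v)$. Finally, let $\varphi_{k+1}$ be an optimal Kantorovich potential for $(f_k)_\#\mu_G$ and $(f_k)_\#\mu_H$, and let $\psi:=\mathrm{id}$. Then $|h(G)-h(H)|\geq n^{-k/2}\dWL(G,H)$.

\paragraph{The example.}
Let $(s_{rb})$ be an $N\times N$ Hadamard matrix, where $N\geq2$ is a power of two. Both graphs have layers $V_0,\dots,V_k$, each a copy of $\{1,\dots,N\}\times\{\pm1\}$. Thus $n=4N(k+1)$. The vertex $(b,\sigma)\in V_0$ has label $4b+\sigma$, and all other vertices have label $0$. For $i\geq1$, the vertex $(a,\sigma)\in V_i$ is assigned a row $r$ and is joined to the $N$ vertices $(b,\sigma s_{rb})\in V_{i-1}$. For $i<k$ we take $r=a$. For $i=k$ we take $r=\lceil a/2\rceil$ in $G$ and $r=N/2+\lceil a/2\rceil$ in $H$.

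Consecutive layers form $N$-regular bipartite graphs. So $\mu_G=\mu_H=:\mu$, and the probability $p_i$ of stepping down from a vertex of $V_i$ depends only on $i$. Let $\pi_i:=p_1\cdots p_i$. By induction on $t\leq k$, two facts hold:
\begin{enumerate}[label=(\roman*)]
\item all vertices in layers $V_i$ with $i>t$, in both graphs, have the same feature $f_t$ and are at $\rho_t$-distance $0$;
\item the two copies of a vertex outside $V_k$ have the same feature $f_t$ and are at $\rho_t$-distance $0$.
\end{enumerate}

We first bound $\dNN$ from above. Fix a network, and let $o_i^2$ be the mean over $a$ of $\|\frac12(f_i(a,1)-f_i(a,-1))\|^2$ on $V_i$. Then $o_0=1$. For $(a,\sigma)\in V_i$ with row $r$, fact (i) gives
\[
f_i(a,\sigma)=z_i+\frac{\sigma p_i}N\sum_bs_{rb}\,x_b,\qquad x_b:=\tfrac12\big(\varphi_i(f_{i-1}(b,1))-\varphi_i(f_{i-1}(b,-1))\big),
\]
where $(b,\pm1)\in V_{i-1}$, and $z_i$ depends neither on the vertex nor, by (ii), on the graph. By orthogonality, the mean over all rows $r$ of $\|\frac1N\sum_bs_{rb}x_b\|^2$ equals $N^{-2}\sum_b\|x_b\|^2\leq o_{i-1}^2/N$. Hence $o_i\leq\pi_iN^{-i/2}$ for $i<k$. In the top layer each graph uses half of the rows, so $o_k(G)^2+o_k(H)^2\leq2\pi_k^2N^{-k}$. By (ii),
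\[
|h(G)-h(H)|\leq\mu(V_k)\big(o_k(G)+o_k(H)\big)\leq2\mu(V_k)\,\pi_kN^{-k/2}.
\]

We now bound $\dWL$ from below. We claim that distinct vertices of $V_i$ satisfy $\rho_i\geq2\pi_i2^{-i}$ for $i<k$. This is clear for $i=0$. By duality, a Wasserstein distance depends only on the difference of the two measures, once points at distance $0$ are identified. So by (i), the parts of the two transition measures outside $V_{i-1}$ cancel. What remains is $p_i$ times the uniform measures on two $N$-subsets of $V_{i-1}$, and these subsets share at most $N/2$ vertices. Mass at least $p_i/2$ must move between distinct vertices, which proves the claim. A top vertex of $G$ and a top vertex of $H$ use different rows, so the same argument and (ii) give $\rho_k\geq2\pi_k2^{-k}$ between them. The lower layers cancel in $\mu_G-\mu_H$ by (ii). Therefore
\[
\dWL(G,H)\geq2\mu(V_k)\,\pi_k2^{-k}\geq(N/4)^{k/2}\,\dNN(G,H).
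\]
Since $\dWL(G,H)>0$, the first part of the theorem gives $\dNN(G,H)>0$. \qed

\subsection{Proof of Theorem~\ref{thm:reg}}
Fix $G$, and write $\mu=\mu_G$ and $P=P_G$. For a $k$-layer network, let $\Phi:=(f_0,\dots,f_k)$, viewed as a vector-valued function in $L^2(\mu)$. The main step turns a separate partition for each network into one quotient for all networks.

\begin{lemma}\label{lm:quotient}
Suppose that for every $k$-layer network, $V$ can be partitioned into at most $N$ sets on which $\Phi$ has diameter at most $\eta$. Let $T:=\lceil N(k+1)^2\Delta^4/\eta^4\rceil$. Then $G$ has a quotient $H$ with at most $NT$ vertices such that $\dNN(G,H)\leq\sqrt2\,\eta$.
\end{lemma}
\begin{proof}
For a partition $\pi$ of $V$ into at most $N$ sets, let $E_\pi$ be the conditional expectation given $\pi$. It is an orthogonal projection in $L^2(\mu)$ of rank at most $N$. Let
\[
U_\Phi(\pi):=\|\Phi-E_\pi\Phi\|_{L^2(\mu)}^2=\langle\Phi,(I-E_\pi)\Phi\rangle.
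\]
For a direct sum as in Lemma~\ref{lm:sum}, we have $U_\Phi=\sum_sp_sU_{\Phi^s}$. So the vectors $U_\Phi$ form a convex subset of a finite-dimensional space. By assumption, this set misses the open orthant on which all coordinates exceed $\eta^2$. A separating hyperplane gives a probability distribution on partitions such that $W:=\E E_\pi$ satisfies $\langle\Phi,(I-W)\Phi\rangle\leq\eta^2$ for every network.

Draw $\pi_1,\dots,\pi_T$ independently from this distribution, and let $\widehat W:=\frac1T\sum_tE_{\pi_t}$. Then $\E\|\widehat W-W\|_{\mathrm{HS}}^2\leq N/T$, and we fix a draw with $\|\widehat W-W\|_{\mathrm{op}}\leq\sqrt{N/T}$. The operator $\widehat W-W$ is self-adjoint and vanishes on constants, and $\Phi$ has variance at most $(k+1)\Delta^2$. Hence, for every network,
\begin{equation}\label{eq:energy}
\frac1T\sum_tU_\Phi(\pi_t)\leq\eta^2+\sqrt{N/T}\,(k+1)\Delta^2\leq2\eta^2.
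\end{equation}

Let $v$ have law $\mu$, let $t$ be independent and uniform, and let $a$ be the pair consisting of $t$ and the part of $\pi_t$ that contains $v$. Let $\kappa(v,\cdot)$ be the law of $a$ given $v$, and let $H$ be the quotient by $\kappa$. Define $(Rf)(a):=\E[f(v)\mid a]$ and $(R^*g)(v):=\E[g(a)\mid v]$. The definition of the quotient shows that $a$ has law $\mu_H$, that $H$ has labels $R\ell$, and that $P_H=RPR^*$.

Fix $h\in\NN_k$, with features $f_i$ on $G$ and $f_i^H$ on $H$, and let
\[
\eta_i^2:=\E\|f_i(v)-(Rf_i)(a)\|^2,\qquad \eps_i^2:=\E\|f_i(v)-f_i^H(a)\|^2.
\]
Then $\eps_0=\eta_0$, and \eqref{eq:energy} says that $\sum_{i=0}^k\eta_i^2\leq2\eta^2$. Let $g:=\varphi_{i+1}\circ f_i$ and $g^H:=\varphi_{i+1}\circ f_i^H$. By Jensen's inequality, both $Rg-g^H$ and $g-R^*g^H$ have $L^2$ norm at most $\eps_i$. Since $R$ and $P$ are $L^2$ contractions, the same is true of
\[
Rf_{i+1}-f_{i+1}^H=q\,(Rg-g^H)+(1-q)\,RP\,(g-R^*g^H).
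\]
The difference $f_{i+1}(v)-(Rf_{i+1})(a)$ is orthogonal to all functions of $a$, so $\eps_{i+1}^2\leq\eta_{i+1}^2+\eps_i^2$. We conclude that $|h(G)-h(H)|\leq\eps_k\leq\sqrt2\,\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
If $\eps\geq\Delta$, the quotient with one vertex suffices. Otherwise, let $\eta:=\eps/\sqrt2$ and $x:=(k+1)^2\gw(Z)^2/\eta^2$, so that $x\geq c$ by (G1). The values of $\Phi$ lie in $K_0\times\dots\times K_k$, which has Gaussian width at most $(k+1)\gw(Z)$. By (G3), Lemma~\ref{lm:quotient} applies with $N\leq e^{Cx}$. By (G1), $T\leq1+N(2\pi x)^2$. Hence $NT\leq e^{Cx}$ with a larger constant $C$, which proves the first statement.

Now let $Z=[0,1]^d$ and $k\geq1$, and let $N_0:=\lfloor n^{1/(3k+3)}\rfloor$. Each of $K_0,\dots,K_k$ can be partitioned into at most $N_0$ sets of diameter $\lesssim r_k(N_0)\asymp r_k(n)$. For $K_0$ we use a grid, and for the other sets we use Lemma~\ref{lm:entropy}. So Lemma~\ref{lm:quotient} applies with $N=N_0^{k+1}$ and $\eta\asymp r_k(n)$, and $NT\leq N^3\leq n$ for large $n$. This proves the upper bound.

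For the lower bound, by \eqref{eq:objects} there are maps $\varphi_1,\dots,\varphi_k$ and $2n$ trees of height $k$ whose root features $f_k$ have separation $\delta\gtrsim r_k(n)$. Let $G$ be their disjoint union, and let $H$ be any graph with at most $n$ vertices. Let $\varphi_{k+1}$ be the distance to the set $f_k^H(V_H)$, and let $\psi:=\mathrm{id}$. Then $h(H)=0$. Each point of $f_k^H(V_H)$ is at distance less than $\delta/2$ from at most one root feature. So $\varphi_{k+1}\circ f_k\geq\delta/2$ on at least $n$ roots, which have total mass at least $1/4k$. Hence $\dNN(G,H)\geq h(G)\geq\delta/8k$.
\end{proof}

\end{document}
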